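# On resampling schemes reproducing the large deviations of a bounded sample mean

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 60F10, 62G09.

*Key words and phrases.* Large deviations, weighted bootstrap, U-statistics, maxima of sample means.

**Summary.** We ask whether resampling can produce a random variable whose unconditional large deviation exponents equal those of the error of a bounded sample mean. If the observations can take at least five values, no weighted bootstrap achieves this on an open set of distributions. We construct another scheme which achieves it for every nondegenerate distribution and all deviations below a small multiple of the variance. Its relative error tends to zero in the whole moderate deviation zone. For larger deviations we give three inequalities which are necessary, and in strict form sufficient, for such a scheme to exist near a given distribution. Near the fair coin the threshold is $8^{-1/2}$. As an application, the law of the maximal error of $N\to\infty$ independent bounded means, with variances bounded below by a small constant, can be estimated uniformly consistently if and only if $\log N=o(n)$.

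**1. Introduction.** Consider independent observations $X_1,\dots,X_n$ in a Hausdorff space $S$, with an unknown Borel probability measure (pm) $P$ and empirical measure $\hat P_n$. Fix a nonconstant Borel function $r:S\to[0,1]$ and put
$$T(P)=\int r\,dP,\qquad Y_n=T(\hat P_n)-T(P).$$
The bootstrap imitates the unobservable error $Y_n$ by $T(P_n^*)-T(\hat P_n)$, where $P_n^*$ is the empirical measure of a resample.

Ermakov (1996) compared these two variables under the joint law of sample and resample. He showed that their moderate deviation probabilities have the same logarithmic asymptotics (see also Ermakov (2012)). Large deviations of $(\hat P_n,P_n^*)$ have the rate function $K(Q_1,P)+K(Q_2,Q_1)$, where $K$ is the Kullback–Leibler information (Ermakov (1996), Chaganty (1997)). On this scale an atypical sample can make a deviation of the resample cheaper, and the coincidence is lost. This suggests the following question. *Can some other resampling scheme preserve the coincidence for large deviations, and how far into the tail?*

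The closest earlier work is that of Barbe and Bertail (1995) and Trashorras and Wintenberger (2014) on large deviation efficiency of exchangeable weights. They compare the uncentred measure $P_n^*$ with $\hat P_n$. The latter authors show that unconditional agreement for all sampling models requires the conditional large deviations to be degenerate. Hall (1990) and Wood (2000) study relative errors of conditional bootstrap tails in moderate deviation zones. We know of no earlier treatment of unconditional large deviations of the centred error under arbitrary schemes.

In Section 2 we show that weights never suffice, provided $r$ takes at least five values. In Section 3 we give one explicit scheme which works for every $P$, for deviations below a small multiple of the variance. In Section 4 we determine, up to cases of equality, the deviations that can be reproduced in a neighbourhood of a given $P$.

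Unconditional probabilities become observable when bootstrap tails from many samples are added, as in the aggregation method of Fan, Hall and Yao (2007, Section 4). Our scheme therefore has a consequence for maxima of $N$ sample means, the problem of Chernozhukov, Chetverikov and Kato (2013). For bounded data, Chernozhukov and Chetverikov (2026) justify the Gaussian multiplier bootstrap when $\log N=o(n^{1/3})$ and correlations stay away from one. Fan, Hall and Yao (2007) reach $\log N=o(n^{1/2})$ by bootstrapping each Student statistic separately. For higher order corrections see Koike (2024) and [19]. We reach $\log N=o(n)$ without studentization, and show that no estimator of the law of the maximum goes further. Unlike most of these papers, we require independent coordinates.

Throughout, $Pf$ and $P[f]$ stand for $\int f\,dP$, and $C,c$ are positive constants which may change from line to line. We also write $P(\cdot)$ and $E_P$ for unconditional probability and expectation, and $P^*$ for probability given the sample. Neighbourhoods of pms refer to the $\tau$-topology, the weakest one making $P\mapsto Pf$ continuous for all bounded Borel $f$.

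**2. Large deviations of the weighted bootstrap.** Let $L$ be the plane of functions $v=\dot v\,r-b$ with $\dot v,b\in\mathbb R$, so that $\dot v$ denotes the slope of $v$. Put $\varphi(z)=e^z-1-z$. The minimum of $P\varphi(\dot v r-b)$ over $b$ is $\log Pe^{\dot v(r-Pr)}$. Hence Cramér's rate function for $Y_n$ is
$$I(t,P)=\sup_{v\in L}\{\dot v t-P\varphi(v)\}.\tag{2.1}$$

Call the pair $(t,P)$ *regular* if $t>0$ and $P(r>Pr+t)>0$. This is an open condition. For a regular pair, $n^{-1}\log P(Y_n\ge t)\to-I(t,P)$. The supremum in (2.1) is then attained at a unique $u=\lambda r-b$. It has $\lambda>0$ and satisfies
$$P[(e^u-1)\ell]=t\dot\ell,\qquad \ell\in L.\tag{2.2}$$
We put
$$\kappa=P\varphi(u),\qquad w=1-\kappa+\varphi(u)=e^u-\lambda(r-Pr).\tag{2.3}$$
Thus $I(t,P)=\lambda t-\kappa$ and $Pw=1$.

A *resampling scheme* is any sequence of real random variables $Y_n^*$ whose conditional laws given the sample do not depend on $P$. Write $\hat p_n(t)=P^*(Y_n^*\ge t)$, so that $P(Y_n^*\ge t)=E_P\hat p_n(t)$. The scheme is *exact* at a regular pair $(t,P)$ if
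$$\lim_{n\to\infty}n^{-1}\log P(Y_n^*\ge t)=-I(t,P).$$

A *weighted bootstrap* is a scheme of the form
$$Y_n^*=V_{n0}+\sum_{i=1}^nV_{ni}\,r(X_i),$$
where $(V_{n0},\dots,V_{nn})$ is independent of the sample. No moment, sign or exchangeability condition is imposed. This covers Efron's bootstrap with any resample size, the Bayesian and wild bootstraps, and subsampling, each with any nonrandom normalization.

**Theorem 2.1.** *Suppose that $r$ takes at least five values on $S$, and let $(t,P_0)$ be regular. For any weighted bootstrap, every neighbourhood of $P_0$ contains a pm $P$ such that $(t,P)$ is regular and the scheme is not exact at $(t,P)$.*

**Remark.** Exactness on an open set forces the samples responsible for the event $Y_n^*\ge t$ to have density $w$ on average (Lemma 5.1). Weights can only produce mixtures of exponential tilts, which cannot supply the linear term in (2.3). This resembles a familiar fact about the wild bootstrap. A centred weight can have $EV^2=EV^3=1$ (Mammen (1993)), but it cannot then have $EV^4=1$.

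**3. A scheme with the correct large deviations.** The plug-in version of (2.1) estimates $\exp\{nP\varphi(v)\}$ by $\exp\{n\hat P_n\varphi(v)\}$, whose mean is in general exponentially too large. We instead estimate each term of the exponential series by its U-statistic (Halmos (1946)). With $\varphi_i=\varphi(v(X_i))$, let
$$U_n(v)=\sum_{k=0}^n\frac{n^k}{k!}\binom nk^{-1}\sum_{i_1<\dots<i_k}\varphi_{i_1}\cdots\varphi_{i_k}
=\frac{n^{n+1}}{n!}\int_0^\infty\prod_{i=1}^n(\xi+\varphi_i)\,e^{-n\xi}\,d\xi.\tag{3.1}$$
The second equality follows by expanding the product. Termwise estimation of a power series is also standard in unbiased simulation (see Jacob and Thiery (2015)).

Let $B=\{\dot v r-b:\ |b|\le\frac12,\ |\dot v-b|\le\frac12\}$, so that $|v|\le\frac12$ for $v\in B$. Define
$$\hat I_n(t)=\max_{v\in B}\{\dot v t-n^{-1}\log U_n(v)\}.$$
This function is convex and tends to infinity as $|t|\to\infty$. Since $U_n\ge U_n(0)=1$, it is nonnegative and vanishes at zero. Therefore, with $\Phi$ the standard normal distribution function,
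$$\hat p_n(t)=1-\Phi\Big(\operatorname{sign}(t)\sqrt{2n\hat I_n(t)}\Big)\tag{3.2}$$
is the tail of a continuous distribution, and it defines a resampling scheme. The signed root is borrowed from saddlepoint approximations to the bootstrap (Davison and Hinkley (1988)).

**Theorem 3.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $r$ have variance $\sigma^2>0$ under $P$, let $t>0$, and suppose that*
$$\delta:=\frac t{\sigma^2}+\frac1{\sigma\sqrt n}\le c_0 .$$
*Then the scheme (3.2) satisfies*
$$\left|\frac{P(Y_n^*\ge t)}{P(Y_n\ge t)}-1\right|\le C_0\delta\le\frac12 .\tag{3.3}$$
*In particular, it is exact at every $(t,P)$ with $0<t<c_0\sigma^2$.*

**Remark.** For fixed $P$ the ratio in (3.3) tends to one along every positive sequence $t_n\to0$. No nonlattice condition is needed. The theorem concerns the mean of $\hat p_n(t)$ and does not assert that a single value of $\hat p_n(t)$ is accurate. The mean is what matters in the next result.

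Let $S=[0,1]$ and $r(x)=x$, and fix $0<\sigma_0^2\le1/6$. We observe $N=N_n\to\infty$ independent samples of size $n$ from unknown pms $P_1,\dots,P_N$. These have variances at least $\sigma_0^2$, are otherwise arbitrary, and may depend on $n$. Let $Y_{nj}$ and $\hat p_{nj}$ be the error and the function (3.2) for the $j$-th sample. Put
$$M_n=\max_{j\le N}Y_{nj},\qquad G_n(t)=P(M_n<t),\qquad \hat G_n(t)=\prod_{j=1}^N(1-\hat p_{nj}(t)).$$

**Theorem 3.2.** *(i) If $\log N=o(n)$, then $\sup_t|\hat G_n(t)-G_n(t)|\to0$ in probability, uniformly in $P_1,\dots,P_N$. For $0<\alpha<1$, the $(1-\alpha)$-quantile $\hat t_\alpha$ of $\hat G_n$ satisfies $P(M_n\ge\hat t_\alpha)\to\alpha$.*

*(ii) If $\limsup n^{-1}\log N>0$, then no estimator of $G_n$ is consistent in the supremum norm uniformly in $P_1,\dots,P_N$.*

**4. The deviations that can be reproduced.** Some restriction on $t$ in Theorem 3.1 is unavoidable, even when $P$ is known to lie in a small neighbourhood. For a regular pair $(t,P)$ consider the following conditions.

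A1. $w(x)\ge0$ for all $x\in S$.

A2. $P[w\log w]\le I(t,P)$.

A3. $P[wh^2+2(e^u-1)h\ell+e^u\ell^2]\ge0$ for all $\ell\in L$ and all bounded Borel $h$ with $Ph=0$.

We say that they *hold strictly* if $\inf_Sw>0$, the inequality in A2 is strict, and the inequality in A3 is strict whenever $\ell\ne0$.

If $\inf_Sw>0$, put $a(\ell)=P[(e^u-1)\ell/w]/P[1/w]$. The expression in A3 is then minimized by $h=-((e^u-1)\ell-a(\ell))/w$, and the minimum is
$$J(\ell)=P[e^u\ell^2]-P\big[((e^u-1)\ell-a(\ell))^2/w\big].\tag{4.1}$$
So A3 reduces to a condition on a $2\times2$ matrix.

**Theorem 4.1.** *(i) Let $(t,P)$ be regular. If some resampling scheme is exact at $(t,P')$ for all $P'$ in a neighbourhood of $P$, then A1–A3 hold.*

*(ii) Suppose that $(t,P)$ is regular and A1–A3 hold strictly for every $t\in[t_1,t_2]$. Then there is a scheme which is exact at $(t,P')$ for all $t\in[t_1,t_2]$ and all $P'$ in a neighbourhood of $P$.*

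**Remark.** By (2.3), the integral of $w$ over $\{r>Pr\}$ is at most $1-\lambda P[(r-Pr)_+]$. Also $\lambda\to\infty$ as $t$ approaches the end of the regular range. Hence, near any nondegenerate $P$, there are deviations of finite rate which no scheme reproduces. The scheme in (ii), unlike (3.2), depends on the centre of the neighbourhood. The cases of equality in A1–A3 are left open.

**Example 4.1. The fair coin.** Let $S=\{0,1\}$, $r(x)=x$, $Pr=\frac12$ and $0<t<\frac12$. The values at $x=1$ and $x=0$ are
$$e^u=1\pm2t,\qquad w=1\pm(2t-\operatorname{artanh}2t),\qquad h=\pm\beta .$$
Every function on $S$ belongs to $L$, so we can minimize over $\ell$ pointwise in A3. The minimum is
$$\beta^2\big(1-4t^2Pe^{-u}\big)=\beta^2\,\frac{1-8t^2}{1-4t^2}.$$
Thus A3 holds strictly if $8t^2<1$ and fails if $8t^2>1$. In the first case $2t<\operatorname{artanh}2t<4t$, so $|w-1|<2t$, and A1 and A2 hold strictly as well. Consequently, near the fair coin, every deviation $t<8^{-1/2}$ can be reproduced by some scheme, and no deviation $t\in(8^{-1/2},\frac12)$ can.

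**5. Proofs of Theorems 2.1, 3.1, 3.2 and 4.1.** The negative parts of Theorems 2.1 and 4.1 rest on convexity along exponential families through $P$. The constructions are analysed by a change of measure to the density $w$ or to densities close to it.

**Lemma 5.1.** *Under the assumptions of Theorem 4.1(i), conditions A1–A3 hold, and for every bounded Borel $h$*
$$\frac{E_P[\hat p_n(t)\,\hat P_nh]}{E_P\,\hat p_n(t)}\to P[hw].\tag{5.1}$$

*Proof.* Write $I=I(t,P)$, $\psi(s)=\log Pe^{sh}$ and $dP_s=e^{sh-\psi(s)}dP$. The functions
$$F_n(s)=n^{-1}\log E_P\big[\hat p_n(t)e^{sn\hat P_nh}\big]=\psi(s)+n^{-1}\log E_{P_s}\hat p_n(t)$$
are finite and convex for large $n$. For small $|s|$ they converge to $F(s)=\psi(s)-I(t,P_s)$, which is therefore convex. By (2.1), for any $\ell\in L$,
$$F(s)\le\bar F(s):=\psi(s)-(\lambda+s\dot\ell)t+P_s\varphi(u+s\ell),$$
with equality at $s=0$.

The function $\bar F$ is smooth, and (2.2) gives $\bar F'(0)=P[hw]$. A convex function touched from above by a smooth one is differentiable at the point of contact. Hence $F_n'(0)\to F'(0)=P[hw]$, which is (5.1). Convexity of $F$ also gives $\bar F''(0)\ge0$. If $Ph=0$, then $\bar F''(0)$ is the expression in A3.

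To prove A1, fix $x\in S$ and let $P'=(1-s)P+s\delta_x$ with small $s>0$. Then $E_{P'}\hat p_n(t)\ge(1-s)^nE_P\hat p_n(t)$. Together with the choice $v=u$ in (2.1), this yields
$$I+s(1-w(x))\le I(t,P')\le I-\log(1-s).$$
Letting $s\to0$ gives $w(x)\ge0$.

Finally, $\hat p_n\le1$ implies
$$\log Pe^h\ge F_n(1)\ge F_n(0)+F_n'(0)\to-I+P[hw].$$
Taking $h=\log(w+\gamma)$ and $\gamma\downarrow0$ gives A2. ∎

*Proof of Theorem 2.1.* Suppose the scheme is exact on an open neighbourhood of $P_0$ consisting of pms regular for $t$. By the law of large numbers, this neighbourhood contains an empirical measure. After adding small atoms, we obtain in it a finitely supported $P$ under which $r$ takes five values $z_1,\dots,z_5$, and possibly others. We shall contradict (5.1) at this $P$.

First we find a bounded $h$ such that
$$P[he^{sr}]\ge0\ \text{ for all real } s,\qquad P[hw]<0.\tag{5.2}$$
A nontrivial sum $g(s)=\sum_{j=1}^5d_je^{sz_j}$ has at most four real zeros, counted with multiplicity. For $\gamma>0$ choose such a sum $g_\gamma$ with $\sum d_j^2=1$ and with double zeros at $-\gamma$ and $\lambda$. It has no other zeros, so we may take $g_\gamma\ge0$.

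Along a sequence $\gamma\to0$ the coefficients converge. The limit $g_0$ has double zeros at $0$ and $\lambda$, hence $g_0''(0)>0$. It follows that $g_\gamma'(0)\sim g_0''(0)\gamma$ and $g_\gamma(0)=O(\gamma^2)$.

Put $h=d_j/P(r=z_j)$ on $\{r=z_j\}$ and $h=0$ elsewhere. Then $P[he^{sr}]=g_\gamma(s)$, and by (2.3)
$$P[hw]=e^{-b}g_\gamma(\lambda)-\lambda g_\gamma'(0)+\lambda(Pr)\,g_\gamma(0).$$
This is negative for small $\gamma$, which proves (5.2).

Next we prove a form of Gibbs conditioning (compare Csiszár (1984)) that is uniform over half-spaces. Let $\Omega=\{\sum_i\nu_ir(X_i)\ge z\}$ have positive probability, where $\nu_i$ and $z$ are real numbers. Let $\Pi_s$ be the product of the pms with $P$-densities proportional to $e^{s\nu_ir}$. We claim that for some $s\ge0$
$$\Pi_0(\,\cdot\mid\Omega)\le4e^{C\sqrt n}\,\Pi_s(\cdot),\tag{5.3}$$
where $C$ depends only on $P$ and $r$.

If $\Pi_0(\Omega)\ge\frac12$, take $s=0$. Otherwise note that $\Pi_s(\Omega)$ is continuous in $s$ and tends to one as $s\to\infty$. Choose $s>0$ with $\Pi_s(\Omega)=\frac12$. Then $\Omega=\{Z\ge l\}$, where $Z=\log(d\Pi_s/d\Pi_0)$ and $l$ is a median of $Z$ under $\Pi_s$.

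Since $P$ has finite support, the variance of $\theta r$ under the tilt $e^{\theta r}$ is bounded in $\theta\in\mathbb R$. So $Z$ has variance at most $Cn$ under $\Pi_s$. Chebyshev's inequality gives $\Pi_s(l\le Z\le l+C\sqrt n)\ge\frac14$, and therefore $\Pi_0(\Omega)\ge\frac14e^{-l-C\sqrt n}$. On $\Omega$ we have $d\Pi_0/d\Pi_s\le e^{-l}$. This proves (5.3).

By (5.2), every $h(X_i)$ has nonnegative mean under $\Pi_s$. Hoeffding's inequality and (5.3) give, for each $\epsilon>0$,
$$\Pi_0(\hat P_nh\le-\epsilon\mid\Omega)\le4e^{C\sqrt n-c\epsilon^2n}.$$
Hence $E_P[\hat P_nh\mid\Omega]\ge-o(1)$ uniformly in $\Omega$. Given the weights, the event $\{Y_n^*\ge t\}$ is such a half-space or has probability zero. Integrating over the weights shows that the ratio in (5.1) is at least $-o(1)$. This contradicts $P[hw]<0$. ∎

*Proof of Theorem 3.1.* All constants in this proof are absolute, and $\delta$ is assumed small. Put
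$$I=I(t,P),\qquad\varepsilon=t/\sigma^2,\qquad x=\sqrt n\,t/\sigma,\qquad\Psi(z)=e^{z^2/2}(1-\Phi(z)).$$
On $[0,\infty)$ the function $\Psi$ decreases, $z\Psi(z)$ increases, and $\Psi(z)\ge c/(1+z)$. In particular,
$$\min(1,1/\theta)\le\Psi(\theta z)/\Psi(z)\le\max(1,1/\theta),\qquad\theta>0.\tag{5.4}$$

Under the tilt $e^{sr}$, $s\ge0$, the variance of $r$ lies between $e^{-s}\sigma^2$ and $e^s\sigma^2$. This variance is the derivative of the tilted mean. It follows that $(t,P)$ is regular and $\lambda=\varepsilon(1+O(\varepsilon))$. Since $b=\log Pe^{\lambda r}\in[0,\lambda]$, we have $|u|\le\lambda$, $u\in B$ and $0\le\varphi(u)\le C\varepsilon^2$.

*Step 1. The true tail.* We recall the classical argument going back to Cramér (1938). Under the density $e^u$ let $r$ have variance $\sigma_u^2$, and put $Z=\sqrt n(Y_n-t)/\sigma_u$. Then
$$P(Y_n\ge t)=e^{-nI}E\big[e^{-\lambda\sigma_u\sqrt nZ};\ Z\ge0\big],$$
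where the expectation is taken under this density. By the Berry–Esseen theorem it equals $\Psi(\lambda\sigma_u\sqrt n)+O(1/(\sigma\sqrt n))$. Now $\lambda\sigma_u\sqrt n=x(1+O(\varepsilon))$ and $(1+x)/(\sigma\sqrt n)=\delta$. Hence
$$P(Y_n\ge t)=e^{-nI}\Psi(x)(1+O(\delta)).\tag{5.5}$$
It remains to prove the same formula for the mean of $\hat p_n(t)=\hat\Psi\,e^{-n\hat I_n(t)}$, where $\hat\Psi=\Psi\big((2n\hat I_n(t))^{1/2}\big)$.

*Step 2. The factor $\hat\Psi$.* Let $y$ have the gamma density $n^{n+1}y^ne^{-ny}/n!$. Then
$$Ey^{-1}=1,\qquad Ey^{-2}\le2,\qquad E(y-1)^2\le C/n.$$
By (3.1), $U_n(v)$ is the mean over $y$ of $\prod_i(1+\varphi_i/y)$. We obtain
$$\hat P_n[\varphi(v)-\varphi^2(v)]\le n^{-1}\log U_n(v)\le\hat P_n\varphi(v).\tag{5.6}$$
The left inequality follows from Jensen's inequality and $\log(1+z)\ge z-z^2/2$ for $z\ge0$. The right one follows from Maclaurin's inequality applied to the sum in (3.1).

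For $|z|\le\frac12$, both $\varphi(z)$ and $\varphi(z)-\varphi^2(z)$ are at least $z^2/4$ and have the form $\frac12z^2(1+O(|z|))$. Let $\hat\sigma^2$ be the variance of $r$ under $\hat P_n$ and put $\eta=|\hat\sigma^2/\sigma^2-1|$. The choice $v=\varepsilon(r-\hat P_nr)/(1+\eta)\in B$ gives
$$2n\hat I_n(t)\ge x^2(1-C\varepsilon)/(1+\eta).$$

Conversely, since $\hat I_n\ge0$, a maximizing $v$ satisfies
$$\dot v^2\hat\sigma^2+(\hat P_nv)^2=\hat P_nv^2\le4\dot vt.$$
If $\eta\le\frac12$, this forces $|v|\le C\varepsilon$. Then (5.6) gives $2n\hat I_n(t)\le x^2(1+C\varepsilon)/(1-\eta)$. By (5.4),
$$\hat\Psi\le\Psi(x)(1+C\varepsilon)(1+\eta)\quad\text{always},\qquad
\hat\Psi\ge\Psi(x)(1-C\varepsilon-C\eta)\quad\text{if }\eta\le\tfrac12.\tag{5.7}$$

*Step 3. Change of measure and the upper bound.* Define a new law $\tilde P$, with expectation $\tilde E$, as follows. Draw $y$ as in Step 2. If $y\ge\kappa$, draw $X=(X_1,\dots,X_n)$ with independent components of $P$-density
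$$w_y=(y-\kappa+\varphi(u))/y.$$
If $y<\kappa$, draw them from $P$. Substituting $\xi=y-\kappa$ and using $I=\lambda t-\kappa$, we get for any measurable $f\ge0$
$$\frac{n^{n+1}}{n!}\int_0^\infty E_P\Big[f(\xi,X)\prod_i\big(\xi+\varphi(u(X_i))\big)\Big]e^{-n\xi-n\lambda t}\,d\xi
=e^{-nI}\,\tilde E[f(y-\kappa,X);\ y\ge\kappa].\tag{5.8}$$

If $|y-1|\le\frac14$, then $|w_y-1|\le C\varepsilon^2$. Under $w_y$ the function $r$ then has mean $Pr+O(\varepsilon^2\sigma)$, variance $\sigma^2(1+O(\varepsilon^2))$, and fourth central moment at most $C\sigma^2$. So the conditional means of $\eta$ and $|Y_n|/\sigma$ are at most $C\delta$. Here $Y_n$ is still $\hat P_nr-Pr$. Moreover, $\tilde P(|y-1|>\frac14)\le C/n$, and $\eta\le C/\sigma^2$ always. Therefore
$$\tilde E\eta\le C\delta,\qquad\tilde P(A)\ge1-C\delta,\qquad\text{where }A=\{|y-1|\le\tfrac14,\ \eta\le\tfrac12,\ |Y_n|\le\sigma\}.\tag{5.9}$$

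Since $u\in B$, we have $e^{-n\hat I_n(t)}\le e^{-n\lambda t}U_n(u)$. Now (5.7)–(5.9) give
$$E_P\hat p_n(t)\le e^{-nI}\Psi(x)(1+C\delta).$$

*Step 4. The lower bound.* Put
$$g_\xi(v)=\sum_i\log\big(\xi+\varphi(v(X_i))\big)-n\dot vt,\qquad D=g_\xi(u)-\min_Bg_\xi\ge0.$$
The minimum of an integral is at least the integral of the minimum. Hence (3.1) and (5.8) imply
$$E_P\hat p_n(t)\ge e^{-nI}\,\tilde E[\hat\Psi e^{-D};A],\tag{5.10}$$
where $D$ is evaluated at $\xi=y-\kappa$.

On $A$ we have $\frac12\le\xi\le\frac54$. The second derivative of $g_\xi$ at $v\in B$ in the direction $\ell\in L$ is
$$n\hat P_n\left[\frac{e^v(\xi-\varphi(-v))}{(\xi+\varphi(v))^2}\,\ell^2\right]\ge cn\hat P_n\ell^2,$$
because $\varphi(\pm v)\le\varphi(\frac12)<0.15$.

The functions $\ell_0=1$ and $\ell_1=(r-Pr)/\sigma$ form a $P$-orthonormal basis of $L$. For $\ell=\beta_0\ell_0+\beta_1\ell_1$ we have on $A$
$$\hat P_n\ell^2\ge(\beta_0+\beta_1Y_n/\sigma)^2+\beta_1^2/2\ge(\beta_0^2+\beta_1^2)/6.$$
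So $g_\xi$ is strongly convex on $B$, and $D\le C(\Delta_0^2+\Delta_1^2)/n$ on $A$, where
$$\Delta_k=n\hat P_n\left[\frac{(e^u-1)\ell_k}{\xi+\varphi(u)}\right]-nt\dot\ell_k$$
are the partial derivatives of $g_\xi$ at $u$.

Condition on $y$ with $|y-1|\le\frac14$. By (2.2), $\Delta_k$ has mean $nt\dot\ell_k(y^{-1}-1)$, and $|t\dot\ell_k|\le\varepsilon$. Its variance is at most $Cn\varepsilon^2$. Thus
$$\tilde E[D;A]\le C\varepsilon^2\big(1+nE(y-1)^2\big)\le C\varepsilon^2.$$
Combining this with (5.7), (5.9) and (5.10), we obtain
$$E_P\hat p_n(t)\ge e^{-nI}\Psi(x)\,\tilde E[1-C\varepsilon-C\eta-D;A]\ge e^{-nI}\Psi(x)(1-C\delta).$$
Together with Step 3 and (5.5), this proves (3.3) for $c_0$ small enough. ∎

*Proof of Theorem 3.2.* Constants may now depend on $\sigma_0$.

(i) Fix an arbitrary sequence of families $P_1,\dots,P_N$, with variances $\sigma_j^2$. Put
$$\bar p_j(t)=e^{-nI(t,P_j)}\Psi(\sqrt n\,t/\sigma_j).$$
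On a fixed small interval $[0,c]$ these functions are continuous and decreasing. There we have $2t^2\le I(t,P_j)\le Ct^2$, by Hoeffding's bound and $I\le\lambda t$. The sum $\sum_j\bar p_j(t)$ equals $N/2$ at zero and is at most $Ne^{-2nt^2}$.

So for any $\beta>0$ and all large $n$ there is $t_n=t_n(\beta)$ with $\sum_j\bar p_j(t_n)=\beta$. We have $t_n\to0$ because $\log N=o(n)$, and $nt_n^2\to\infty$ because $N\to\infty$. In particular, $\max_j\bar p_j(t_n)\to0$. By (5.5) and Theorem 3.1,
$$G_n(t_n)\to e^{-\beta},\qquad\sum_jE\hat p_{nj}(t_n)\to\beta.$$

For a single sample, (5.6) gives $\hat p_n(t)\le e^{-nI}\exp\{n(\hat P_n-P)\varphi(u)\}$, and $0\le\varphi(u)\le Ct^2$. By Hoeffding's lemma,
$$E\hat p_{nj}^2(t_n)\le e^{-2nI(t_n,P_j)+Cnt_n^4}\le C\bar p_j(t_n)(1+\sqrt n\,t_n)\,e^{-2nt_n^2+Cnt_n^4}.$$
Hence $\sum_jE\hat p_{nj}^2(t_n)\to0$. By independence, $\sum_j\hat p_{nj}(t_n)\to\beta$ in probability, and the largest term tends to zero in probability. Thus $\hat G_n(t_n)\to e^{-\beta}$ in probability.

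Both $G_n$ and $\hat G_n$ are monotone, so finite grids of values of $e^{-\beta}$ give convergence in the supremum norm. If $e^{-\beta_1}<1-\alpha<e^{-\beta_2}$, then $t_n(\beta_1)\le\hat t_\alpha\le t_n(\beta_2)$ with probability tending to one. This gives the assertion about $\hat t_\alpha$.

(ii) We use two priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999). Pass to a subsequence on which $\log N\ge cn$. Consider Bernoulli laws with parameters $\frac14+\frac k{2n}$, $0\le k\le n+1$. Their variances exceed $1/6$ for large $n$.

Draw $P_1,\dots,P_N$ independently from one of two priors. The first gives weight $2^{-n}\binom{n+1}k$ to each even $k$, and the second gives this weight to each odd $k$. The probability of any outcome of one sample is a polynomial in $k$ of degree at most $n$, so its difference of order $n+1$ vanishes. Hence the data have the same law under both priors. On the other hand, $M_n$ takes values in two disjoint lattices of span $1/n$ in the two cases.

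We show that $G_n$ has a jump of size at least $c$ for every family drawn from the first prior. Put $q_j(t)=P(Y_{nj}\ge t)$ and $R(t)=-\log G_n(t)\ge\sum_jq_j(t)$. By (5.5), there is a small fixed $t_0>0$ with $R(2t_0)\to\infty$, uniformly over the families.

For a binomial law with parameters $n,p$ and for $m\ge n(p+t_0)$, the ratio of the probabilities of $m+1$ and $m$ is
$$\frac{(n-m)p}{(m+1)(1-p)}\le\rho:=\frac1{1+t_0}.$$
So $q_j(t+1/n)\le\rho q_j(t)$ for $t\ge t_0$. Convexity of $-\log(1-q)$ then gives $R(t+1/n)\le\rho R(t)$. Choose a lattice point $t\ge t_0$ with $R(t)\ge1>R(t+1/n)$. Then
$$P(M_n=t)\ge\inf_{z\ge1}\big(e^{-\min(1,\rho z)}-e^{-z}\big)=c>0.$$

Every $G_n$ arising from the second prior is continuous at this point. The two classes of distribution functions are therefore at distance at least $c/2$. A uniformly consistent estimator would distinguish the two priors, which is impossible. ∎

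*Proof of Theorem 4.1.* Part (i) is contained in Lemma 5.1.

For (ii), first fix $t\in[t_1,t_2]$. Let $a$ be the linear functional on $L$ from (4.1), computed at $(t,P)$. Define
$$H(\zeta,v;t',Q)=Q\log\big(\zeta-a(v)+\varphi(v)\big)-\zeta+a(v)+1-\dot vt'.$$
For $(t',P')$ near $(t,P)$, denote the corresponding quantities of Section 2 by $u',\lambda',\kappa',w',I'$. They are continuous in $(t',P')$, because the tilted mean is strictly increasing in the tilt. Put
$$dQ'=w'dP',\qquad\zeta'=1-\kappa'+a(u').$$
By (2.2), the function $v\mapsto H(\zeta',v;t',Q')$ has a critical point at $u'$, with value $K(Q',P')-I'$. When $(t',P')=(t,P)$, its Hessian there is the form (4.1), which is positive definite.

All the integrands involved depend continuously, in the supremum norm, on finitely many parameters. We can therefore choose a compact interval $\Xi$ around $1-\kappa+a(u)$, a closed ball $B_0$ around $u$, and a product neighbourhood $\mathcal O$ of $(t,P)$ with the following properties for all $(t',P')\in\mathcal O$:

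- the argument of the logarithm is bounded away from zero on $\Xi\times B_0\times S$;
- $\zeta'\in\Xi$, $u'\in B_0$ and $K(Q',P')<I'$;
- $H(\zeta',\cdot\,;t',Q')$ is convex on $B_0$, and hence minimal at $u'$.

Define the statistic
$$\hat q_n(t')=\min\Big\{1,\ \min_{v\in B_0}\int_\Xi e^{nH(\zeta,v;t',\hat P_n)}\,d\zeta\Big\}.$$
Take $v=u'$ and write $\xi=\zeta-a(u')$. Since $z\le e^{z-1}$,
$$E_{P'}\hat q_n(t')\le\int_\Xi(\xi+\kappa')^ne^{-n(\xi-1+\lambda't')}\,d\zeta\le|\Xi|\,e^{-nI'}.\tag{5.11}$$

For the reverse bound, sample from $Q'$ and fix $\gamma>0$. The functions $H(\cdot,\cdot\,;t',\hat P_n)$ are uniformly Lipschitz on $\Xi\times B_0$. By the law of large numbers they converge uniformly, in probability, to $H(\cdot,\cdot\,;t',Q')$. Restrict the integral to $\zeta$ near $\zeta'$. With probability tending to one we then have
$$\hat q_n(t')\ge e^{n(K(Q',P')-I'-\gamma)},\qquad\prod_i\frac1{w'(X_i)}\ge e^{-n(K(Q',P')+\gamma)}.$$
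Thus $E_{P'}\hat q_n(t')\ge\frac12e^{-n(I'+2\gamma)}$ for large $n$. With (5.11) this gives
$$n^{-1}\log E_{P'}\hat q_n(t')\to-I(t',P'),\qquad(t',P')\in\mathcal O.\tag{5.12}$$

Finitely many of the neighbourhoods $\mathcal O$ cover $[t_1,t_2]\times\{P\}$. They therefore cover $[t_1,t_3]\times\mathcal U$ for some $t_3\in(t_2,1)$ and some neighbourhood $\mathcal U$ of $P$ contained in each of their second factors. Define $\hat q_n$ piecewise on $[t_1,t_3]$ from these neighbourhoods.

Let $Y_n^*$ have conditional density $\hat q_n$ on $[t_1,t_3]$, with the remaining mass at zero. For $t\in[t_1,t_2]$ and $P'\in\mathcal U$,
$$P'(Y_n^*\ge t)=\int_t^{t_3}E_{P'}\hat q_n(s)\,ds.$$
The function $I(s,P')$ is continuous and increasing in $s$. By (5.11), the integral is at most $Ce^{-nI(t,P')}$. By (5.12) and Fatou's lemma, its product with $e^{n(I(t,P')+\gamma)}$ tends to infinity for every $\gamma>0$. Hence the scheme is exact at $(t,P')$. ∎
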